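# A sharp threshold for dimension-free linear convergence in Gaussian eigenvalue minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order methods for minimizing the largest eigenvalue of a convex combination of $m$ independent Gaussian symmetric matrices of size $n$, when $m$ is proportional to $N=n(n+1)/2$. Their complexity changes at an explicit ratio $\gamma_c\approx133.6$.

Suppose that $m/N$ stays in a compact subset of $(0,\gamma_c)$. With high probability, restarted smoothing and the extragradient method then find the primal and dual solutions to relative Euclidean error $\epsilon$ in $O(\ln(1/\epsilon))$ iterations, with a constant independent of $n$. This holds although the optimal eigenvalue has multiplicity proportional to $n$.

Suppose instead that $m/N$ stays in a compact subset of $(\gamma_c,\infty)$. For methods that use the data only through products with the linear operator and its adjoint, no power of $\ln(1/\epsilon)$ then bounds the number of products needed for this error uniformly in $n$.

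## 1 Introduction

Smoothing techniques [Nes05, Nes07] minimize the largest eigenvalue of a convex combination of symmetric matrices in about $1/\epsilon$ iterations. A polynomial dependence on $1/\epsilon$ is unavoidable in the worst case. Already for diagonal matrices, the deterministic complexity is $\epsilon^{-2/3}$ matrix-vector products, up to logarithms [KOS26, KS24].

Random instances can behave very differently. Baes and Bürgisser [BB12] equipped smoothing with local estimates of the Lipschitz constant and applied it to 100 random matrices. At a fixed accuracy, their method needed 13 iterations on average for every tested size from 800 to 12,800. This raises two questions. Can an iteration count that is independent of the size persist down to arbitrary accuracy? Does it require the objective to be smooth near its minimizer?

We answer both questions for Gaussian matrices whose number is proportional to $n^2$. The objective is then far from smooth, since a positive fraction of the eigenvalues coalesce at the optimum. Below an explicit threshold on the number of matrices, each digit of the solution nevertheless costs a bounded number of iterations. The total work is thus of the order of the input size times $\ln(1/\epsilon)$. Above the threshold, we prove that no first-order method has such a rate.

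The explanation is the curvature of the semidefinite cone. In a generic linear program, the numbers of active constraints and of free variables agree. The local problem is then governed by a square random matrix, which is ill-conditioned. In a semidefinite program, this equality becomes a pair of inequalities [Pat98, AHO97]. We show that below the threshold both hold with a margin of order $n^2$, so that the relevant random matrices are strictly rectangular. Above the threshold, all eigenvalues coalesce and the problem becomes a linear program.

Linear convergence with an instance-dependent constant is known for restarted smoothing on matrix games [GPS12] and, locally, for splitting methods on semidefinite programs [KJY25]. For perturbed games and random linear programs, such constants have been bounded by polynomials in the dimension [AS24, Xio25]. Dimension-free rates are known for recovery problems with a planted solution; see for instance [ORS18]. The rank of the solution of a random semidefinite program is studied in [AB15]; see also [ORSP26]. We know of no earlier dimension-free linear rate for random semidefinite programs of proportional size without a planted solution.

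Several of our tools are borrowed. Fercoq [Fer23] derived linear convergence from the growth of a smoothed duality gap. Our scalar equations are of the kind obtained by the replica method for games [BE98], by message passing [BM12] and by Gaussian comparison [TOH15]. We derive them from a Kac–Rice computation, which also controls the dependence between the data and the solution. The small-ball estimate follows the volume-ratio argument of [Sza78]. The lower bound uses Gaussian conditioning as in [BHSW20, WF26].

Our constants are not explicit and may deteriorate as $m/N$ approaches $0$ or $\gamma_c$. In particular, the sparse instances of [BB12], for which $m$ is fixed, are not covered. We use Euclidean distance-generating functions and exact arithmetic, and we measure accuracy by the distance to the solution.

Section 2 presents two methods and a growth inequality under which they converge linearly. Section 3 states and proves the results on random instances. The proof of the technical theorem that locates the solution is in the appendix.

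## 2 Linear convergence from a growth inequality

### 2.1 General setting

Let $Q_1$ and $Q_2$ be compact convex subsets of two Euclidean spaces, both containing the origin. We consider
$$\min_{x\in Q_1}\max_{y\in Q_2}\phi(x,y),\qquad \phi(x,y):=\langle b_1,x\rangle+\langle b_2,y\rangle+\langle Gx,y\rangle, \tag{1}$$
where $G$ is linear and $\|G\|\le L$. We write $\zeta=(x,y)$ and $Q=Q_1\times Q_2$. Given a saddle point $\zeta^*$, we smooth the duality gap around it:
$$\operatorname{Gap}(\zeta):=\max_{\zeta'\in Q}\left\{\phi(x,y')-\phi(x',y)-\|\zeta'-\zeta^*\|^2\right\}.$$
We say that *Inequality $(\mathcal G)$ holds* with constant $c_0\in(0,1]$ if
$$\operatorname{Gap}(\zeta)\ge c_0\min\{\|\zeta-\zeta^*\|^2,1\}\qquad\forall\,\zeta\in Q. \tag{$\mathcal G$}$$
This forces the saddle point to be unique, because $\operatorname{Gap}$ is nonpositive at every saddle point.

### 2.2 Two methods

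Both methods start from $\zeta_0=0$.

**Alternative 1: (restarted smoothing)** Fix $T\in\mathbb N$ and set $\mu:=2L/(T+1)$. Given $\zeta_i=(x_i,y_i)$, define
$$\overline\phi_\mu(x):=\max_{y\in Q_2}\left\{\phi(x,y)-\tfrac\mu2\|y-y_i\|^2\right\},$$
with maximizer $y_*(x)$. Apply $T$ iterations of Nesterov's method to this function, with the distance-generating function $\frac12\|x-x_i\|^2$. This is Algorithm 2 of [BB12] with $L_t=L^2/\mu$ throughout.

Let $\xi_0,\dots,\xi_T$ be the gradient points and let $\omega_t:=\frac{2(t+1)}{(T+1)(T+2)}$. By [Nes05], or Theorem 2.1 of [BB12], the output $x_{i+1}$ satisfies, for all $x\in Q_1$,
$$\overline\phi_\mu(x_{i+1})\le\sum_{t=0}^T\omega_t\left(\overline\phi_\mu(\xi_t)+\langle\nabla\overline\phi_\mu(\xi_t),x-\xi_t\rangle\right)+\frac\mu2\|x-x_i\|^2. \tag{2}$$
Set $y_{i+1}:=\sum_t\omega_ty_*(\xi_t)$.

**Alternative 2: (extragradient method [Kor76])** This method needs no restart length. Let $\Phi(\zeta):=(b_1+G^Ty,\,-b_2-Gx)$, let $\Pi$ be the projection onto $Q$, and set
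$$\bar\zeta_i:=\Pi\left(\zeta_i-\tfrac1{2L}\Phi(\zeta_i)\right),\qquad \zeta_{i+1}:=\Pi\left(\zeta_i-\tfrac1{2L}\Phi(\bar\zeta_i)\right).$$
With $D_i:=\|\zeta_i-\bar\zeta_i\|^2+\|\bar\zeta_i-\zeta_{i+1}\|^2$, its standard one-step inequality [Nem04] reads
$$\phi(\bar x_i,y)-\phi(x,\bar y_i)\le L\left(\|\zeta-\zeta_i\|^2-\|\zeta-\zeta_{i+1}\|^2-\tfrac12D_i\right)\qquad\forall\,\zeta\in Q. \tag{3}$$

**Theorem 2.1.** *Assume $(\mathcal G)$ and $\|\zeta^*\|\le R$, where $R\ge1$. In Alternative 1, take $T\ge8LR^2/c_0$. Then both methods satisfy $\|\zeta_i-\zeta^*\|\le Rq^i$, where $q<1$ depends only on $L$, $R$ and $c_0$.*

**Proof:** The $t$-th linearization in (2) is at most $\phi(x,y_*(\xi_t))$. Hence, for all $\zeta\in Q$,
$$\phi(x_{i+1},y)-\phi(x,y_{i+1})\le\tfrac\mu2\|\zeta-\zeta_i\|^2\le\mu\|\zeta-\zeta^*\|^2+\mu\|\zeta_i-\zeta^*\|^2.$$
Since $\mu\le c_0/(4R^2)\le1$, we get $\operatorname{Gap}(\zeta_{i+1})\le\mu\|\zeta_i-\zeta^*\|^2$. By $(\mathcal G)$ and induction, each restart at least halves the distance to $\zeta^*$.

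For Alternative 2, let $\delta_i:=\|\zeta_i-\zeta^*\|^2-\|\zeta_{i+1}-\zeta^*\|^2$. Inequality (3) at $\zeta^*$ gives $D_i\le2\delta_i$, so all iterates stay within $3R$ of $\zeta^*$. The right-hand side of (3) is at most $L\delta_i+2L\langle\zeta-\zeta^*,\zeta_{i+1}-\zeta_i\rangle$. Therefore
$$\frac{c_0}{9R^2}\|\bar\zeta_i-\zeta^*\|^2\le\operatorname{Gap}(\bar\zeta_i)\le L\delta_i+L^2\|\zeta_{i+1}-\zeta_i\|^2\le(L+4L^2)\delta_i.$$
Thus $\|\zeta_i-\zeta^*\|^2\le2\|\bar\zeta_i-\zeta^*\|^2+2D_i$ is at most a constant multiple of $\delta_i$, which gives the contraction. ∎

## 3 Random eigenvalue minimization

### 3.1 Problem description and main results

Let $\mathcal S_n$ be the space of real symmetric $(n\times n)$-matrices with the Frobenius norm. Its dimension is $N=n(n+1)/2$. Let $A_1,\dots,A_m$ be independent standard Gaussian vectors of $\mathcal S_n$, that is, GOE matrices, and put $\mathcal A(p):=\sum_jp_jA_j$. We study
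$$\min_{p\in\Delta_m}\lambda_{\max}(\mathcal A(p))=\min_{p\in\Delta_m}\max_{Y\in\Delta_n^M}\langle\mathcal A(p),Y\rangle, \tag{4}$$
where $\Delta_m$ is the probability simplex and $\Delta_n^M:=\{Y\succeq0:\operatorname{Tr}Y=1\}$.

In one *round*, a method chooses $p\in\mathbb R^m$ and receives $\mathcal A(p)$, then chooses $Y\in\mathcal S_n$ and receives $\mathcal A^*(Y)$. It has no other access to the data, but may use randomness and unlimited computation.

We use the variables
$$x:=\sqrt m\,(p-\mathbf 1/m),\qquad y:=\sqrt n\,(Y-I/n).$$
They range over sets $Q_1\subset E_1:=\mathbf 1^\perp$ and $Q_2\subset E_2:=I^\perp$. Up to an additive constant, $\sqrt n\langle\mathcal A(p),Y\rangle$ has the form (1). The coordinates of $b_1$, $b_2$ and $G$ in orthonormal bases are independent $\mathcal N(0,1/m)$ variables.

Throughout, $\gamma:=m/N$ lies in a fixed interval $[\gamma_0,\gamma_1]\subset(0,\infty)$, and $L:=2+\gamma_0^{-1/2}$. Positive constants $c$ and $C$ depend only on this interval and may change from line to line. "With high probability" means with probability at least $1-Ce^{-cn}$, so we may assume that $n$ is large.

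Let $X$ be standard normal. Given $X>s$, the excess $X-s$ has density proportional to $e^{-v^2/2-sv}$ on $v>0$. Hence
$$\psi(s):=\mathbb E[(X-s)^2\mid X>s]$$
decreases strictly from $\infty$ to $0$. We define the threshold by
$$\psi(s_c)=\tfrac15,\qquad\gamma_c:=1/\mathbb P(X>s_c).$$
Numerically, $s_c\approx2.433$ and $\gamma_c\approx133.6$.

**Theorem 3.1.** *Let $0<\gamma_0\le\gamma_1<\gamma_c$. With high probability, the following statements hold.*

1. *Problem (4) has a unique saddle point $(p^*,Y^*)$. The largest eigenvalue of $\mathcal A(p^*)$ has multiplicity between $cn$ and $(1-c)n$.*
2. *We have $\|G\|\le L$ and $\|\zeta^*\|\le C$, and $(\mathcal G)$ holds with constant $c$.*
3. *For every $\epsilon\in(0,1/2]$, both methods of Section 2 reach*
$$m\|p-p^*\|^2+n\|Y-Y^*\|^2\le\epsilon^2 \tag{5}$$
*within $C\ln(1/\epsilon)$ rounds. The restart length in Alternative 1 depends only on $\gamma_0$ and $\gamma_1$.*

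Inequality (5) bounds by $\epsilon$ the relative Euclidean errors, the $1$-norm error of $p$ and the trace-norm error of $Y$. The duality gap is then at most $2\epsilon\max_j\|A_j\|_{\rm op}$. If an eigenvalue decomposition is counted as $O(n^3)$ operations, a round of either method costs $O(mn^2)$, which is the size of the input.

**Theorem 3.2.** *Let $\gamma_c<\gamma_0\le\gamma_1<\infty$, and fix a sequence $m=m(n)$ with $m/N\in[\gamma_0,\gamma_1]$. With high probability, the minimizer $p^*$ is unique and $\mathcal A(p^*)$ is a multiple of $I$.*

*Let $T(\epsilon)$ be the least $T$, possibly infinite, such that for all sufficiently large $n$ some method with $T$ rounds returns $p$ with $\sqrt m\|p-p^*\|\le\epsilon$ with probability at least $2/3$. Then*
$$\limsup_{\epsilon\to0}\frac{T(\epsilon)}{\ln^a(1/\epsilon)}=\infty\qquad\forall\,a>0.$$

### 3.2 Locating the solution

Let $\Pi_i$ be the projection onto $Q_i$ and $P_i$ the orthogonal projector onto $E_i$. To every $z=(z_1,z_2)\in E:=E_1\times E_2$ we attach
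$$x:=\Pi_1z_1,\qquad y:=\Pi_2z_2,\qquad u:=z_1-x,\qquad w:=z_2-y,$$
the corresponding pair $(p,Y)$, and $k:=|\operatorname{supp}p|-1$. The vectors $u$ and $w$ are normal to $Q_1$ and $Q_2$ at $x$ and $y$. Thus there are unique slacks $\sigma\in\mathbb R^m_{\ge0}$ and $S\succeq0$ with
$$u=-P_1\sigma/\sqrt m,\qquad w=-P_2S/\sqrt n,\qquad\langle\sigma,p\rangle=0,\qquad SY=0.$$
We call $z$ a *solution vector* if
$$u=-(b_1+G^Ty),\qquad w=b_2+Gx. \tag{6}$$
These are the optimality conditions, so solution vectors correspond bijectively to saddle points. For a solution vector we have $w=P_2\mathcal A(p)$, so $\ker S$ is the leading eigenspace of $\mathcal A(p)$.

Let $\hat z$ be a vector of $E$ with independent $\mathcal N(0,1/m)$ coordinates, independent of $G$. The next theorem compares solution vectors with $\hat z$ in two ways. Its proof is in Appendix A.

**Theorem 3.3.** *There are a constant $R$ and a high-probability event $\mathcal E$ on which $\|G\|\le L$, $\|b_2\|\le L$, and every solution vector has $\|z\|\le R$ and $k\le N-1$. Moreover:*

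*(a) For every Borel set $\mathcal B$ of pairs $(z,G)$,*
$$\mathbb P\big(\mathcal E\text{ holds and }(z,G)\in\mathcal B\text{ for some solution vector }z\big)\le C^m\,\mathbb P\big((\hat z,G)\in\mathcal B\big).$$

*(b) Let $\mathcal T\subset E$ be a Borel set. On $\mathcal E$, outside an event of probability at most $Cm^5\,\mathbb P(\hat z\notin\mathcal T)$, every solution vector admits $\alpha,\beta,\rho_1,\rho_2\in[c,C]$ such that*
$$(h,g):=\left(\frac{u+\alpha x}{\rho_2},\frac{w+\beta y}{\rho_1}\right) \tag{7}$$
*belongs to $\mathcal T$ and, up to errors of at most $C/m$,*
$$\rho_1^2=1+\|x\|^2,\quad\rho_2^2=1+\|y\|^2,\quad\alpha\beta=k/m,\quad\alpha\rho_1=\langle g,y\rangle. \tag{8}$$

Relations (8) lead to two scalar equations. Let $Z$ follow the semicircle law on $[-2,2]$, and set
$$F(s):=\mathbb E(X-s)_+^2,\quad D(s):=\mathbb P(X>s),\quad\tilde F(t):=\mathbb E(Z-t)_+^2,\quad\tilde D(t):=\mathbb E\,Z(Z-t)_+.$$

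**Lemma 3.4.** *Suppose that*
$$\gamma D(s)=\tilde D(t),\qquad F(s)\tilde F(t)=D(s)\tilde D(t). \tag{9}$$
*If $\gamma>\gamma_c$, then $t<-2$. If $0<\gamma<\gamma_c$, then $\varrho:=\mathbb P(Z>t)$ lies in $(0,1)$ and*
$$\varrho^2<\tilde D(t)<1-(1-\varrho)^2. \tag{10}$$

**Proof:** The first equation forces $t<2$. The second one says that $\psi(s)=\tilde D(t)/\tilde F(t)$. For an independent copy $Z'$ of $Z$, the integration by parts formula of the semicircle law gives
$$\tilde D(t)=\mathbb E\,\frac{(Z-t)_+-(Z'-t)_+}{Z-Z'}.$$
The quotient equals $1$ if both variables exceed $t$, equals $0$ if both are below $t$, and otherwise lies almost surely in $(0,1)$. This proves (10) for $|t|<2$.

If $t\le-2$, then $\tilde D(t)=1$ and $\psi(s)=1/(1+t^2)$. Hence $\gamma=1/D(s)\ge\gamma_c$, with equality exactly when $t=-2$.

It remains to show that $|t|<2$ implies $\gamma<\gamma_c$. It suffices to prove $5\tilde D(t)>\tilde F(t)$, for then $s<s_c$ and $\gamma\le1/D(s)<\gamma_c$. For $t\ge0$ we have $\tilde D(t)\ge\tilde F(t)>0$. For $t<0$ we have
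$$\tilde F(t)\le1+t^2,\qquad\tilde D(t)=1-\mathbb E\,|Z|(t-Z)_+\ge\tfrac12,$$
which settles the case $t\ge-1$. For $-2<t<-1$, we use $\mathbb P(Z<t)\le1/4$ to get $\tilde D(t)\ge1-(t+2)/2$. Thus $5\tilde D(t)>5-3(t+2)\ge1+t^2$. ∎

We now express the margin (10) in finite dimension. Given $z$ and $\eta\in(0,1)$, let
$$J_+:=\{j:mp_j\ge\eta\},\qquad J_0:=\{j:\sigma_j<\eta\}.$$
Let $V_+$ be spanned by the eigenvectors of $nY$ with eigenvalue at least $\eta$, and $V_0$ by those of $S$ with eigenvalue below $\eta$. Denote their dimensions by $r_+\le r_0$. We call $z$ *$\eta$-regular* if $nY\preceq I/\eta$, $S\preceq I/\eta$, $r_+\ge\eta n$, $r_0\le(1-\eta)n$, and
$$f_1:=|J_+|-1\ge\binom{r_0+1}2+\eta m,\qquad f_2:=N-\binom{n-r_++1}2-1\ge|J_0|+\eta m. \tag{11}$$

**Lemma 3.5.** *(a) If $\gamma_1<\gamma_c$, there is a constant $\eta>0$ such that, with high probability, every solution vector is $\eta$-regular.*

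*(b) If $\gamma_0>\gamma_c$, then with high probability every solution vector has $S=0$. Moreover, for each fixed $\kappa\in(0,1)$, with probability tending to one, every solution vector satisfies*
$$m\sum_{j\in J}p_j^2\ge c\kappa^3\quad\text{for all }J\subset\operatorname{supp}p\text{ with }|J|\ge\kappa m. \tag{12}$$

**Proof:** For $(h,g)\in E$, put $\xi:=\sqrt m\,h$ and $\Lambda:=\sqrt{n\gamma}\,g$. Let $\mathcal T_\nu$ consist of the pairs that satisfy three conditions:

- the empirical law of the entries of $\xi$ is within quadratic Wasserstein distance $\nu$ of the law of $X$;
- the empirical law of the eigenvalues of $\Lambda$ is within distance $\nu$ of the law of $Z$;
- $\|\Lambda\|_{\rm op}\le2+\nu$.

For fixed $\nu>0$, the probability that $\hat z\notin\mathcal T_\nu$ is exponentially small in $n$. This follows from the law of large numbers, Wigner's theorem, the convergence of the GOE norm and Gaussian concentration. We apply Theorem 3.3(b) to $\mathcal T_\nu$.

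By (7), $x=\Pi_1(\rho_2h/\alpha)$ and $y=\Pi_2(\rho_1g/\beta)$. Both projections act by thresholding. With $a_1:=\rho_2/\alpha$ and $a_2:=\rho_1/(\beta\sqrt\gamma)$, there are therefore numbers $s$ and $t$ such that
$$mp=a_1(\xi-s)_+,\quad\sigma=\rho_2(s-\xi)_+,\quad nY=a_2(\Lambda-t)_+,\quad S=\frac{\rho_1}{\sqrt\gamma}(t-\Lambda)_+. \tag{13}$$
For small $\nu$, the normalizations of $p$ and $Y$ force $|s|,|t|\le C$.

Consider any sequence of such configurations with $n\to\infty$ and $\nu\to0$. Pass to a subsequence along which $\gamma,\alpha,\beta,\rho_1,\rho_2,s,t$ converge. In the limit, (8) becomes
$$\rho_1^2=a_1^2F(s),\quad\rho_2^2=a_2^2\tilde F(t),\quad\alpha\beta=D(s),\quad\alpha\rho_1=a_2\tilde D(t)/\sqrt\gamma.$$
The last relation reads $\gamma\alpha\beta=\tilde D(t)$. The product of the first two reads $F(s)\tilde F(t)=\gamma\alpha^2\beta^2$. Hence (9) holds.

Let $\gamma_1<\gamma_c$, and let $\eta$ also tend to zero along the sequence. The limit laws have no atoms. So $|J_+|/N$ and $|J_0|/N$ tend to $\gamma D(s)=\tilde D(t)$, while $r_+/n$ and $r_0/n$ tend to $\varrho$. By (10) and (13), the configurations are eventually $\eta$-regular. There can thus be no sequence of counterexamples, and some fixed pair $(\nu,\eta)$ works for all large $n$. This proves (a).

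If $\gamma_0>\gamma_c$, every limit has $t<-2$, so that eventually $S=0$. The same argument gives the first claim of (b). By (13), the fraction of indices with $0<mp_j\le c\kappa$ is at most $\kappa/2$ once $\nu$ is small in terms of $\kappa$. This proves (12). ∎

### 3.3 Below the threshold

We use two covering bounds, valid for $\delta\le1$. The unit ball of $\mathbb R^d$ has a $\delta$-net of size $(3/\delta)^d$. The $(n\times n)$-matrices of rank at most $j$ and Frobenius norm at most $1$ have a $\delta$-net of size $(C/\delta)^{3nj}$ [CP11, Lemma 3.1]. We write $M_K(v):=\max_{\xi\in K}\langle v,\xi\rangle$.

**Proof of Theorem 3.1:** By Theorems 2.1 and 3.3 and Lemma 3.5(a), only $(\mathcal G)$ remains to be proved. Fix $\eta$ as in that lemma. A small constant $\delta$ will be chosen below, and $C$ never depends on it.

In Steps 1–3, $z$ is a fixed $\eta$-regular vector with $\|z\|\le R$, not necessarily a solution vector. We denote its associated points by $x^*,y^*,p^*,Y^*$, and write $\Delta x:=x-x^*$ and $\Delta y:=y-y^*$.

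*Step 1: test directions.* Let $K_1$ consist of the vectors of $E_1$ that are supported on $J_+$ and have maximum norm at most $m^{-1/2}$. Let $K_2$ consist of the matrices of $E_2$ whose compression to $V_+^\perp$ vanishes and whose operator norm is at most $n^{-1/2}$. Each $K_i$ is a symmetric convex body of dimension $f_i$ inside the unit ball. We claim that
$$\operatorname{vol}(K_i)\ge c^mm^{-f_i/2}.$$

A Gaussian density with coordinate variance $1/m$ is at most $m^{f_i/2}$. It therefore suffices to show that $CK_i$ has Gaussian measure at least $c^m$. For $K_1$, draw independent coordinates on $J_+$ and subtract their mean. With probability at least $c^m$, all of them were at most $1/(2\sqrt m)$ in absolute value. For $K_2$, the orthogonal projection onto its span increases operator norms by a factor of at most $3$, and a Gaussian matrix of this variance has norm at most $C/\sqrt n$ with probability at least $1/2$.

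The Blaschke–Santaló inequality gives $\operatorname{vol}(K_i)\operatorname{vol}(K_i^\circ)\le(2\pi e/f_i)^{f_i}$. Since $(em/f_i)^{f_i}\le e^m$, we obtain
$$\mathbb P\big(M_{K_i}(\hat z_i)\le\delta\big)\le m^{f_i/2}\operatorname{vol}(\delta K_i^\circ)\le C^m\delta^{f_i}. \tag{14}$$

*Step 2: directions with little slack.* Let $U_1$ and $U_2$ be the sets of unit vectors $\Delta x/\|\Delta x\|$ and $\Delta y/\|\Delta y\|$ that arise from feasible points with
$$\langle\sigma,p\rangle\le\delta^3\|\Delta x\|^2\qquad\text{and}\qquad\langle S,Y\rangle\le\delta^3\|\Delta y\|^2,$$
respectively. Fix a constant $\ell\ge1/\eta$ with $\max\{m,3n^2\}/\ell\le\eta m/2$, and assume $\delta\le\eta/(2\ell)$.

At most $m/\ell$ indices satisfy $mp_j>\ell$. Over the remaining indices outside $J_0$, we have $p_j^*=0$ and
$$\sum(\Delta x_j)^2=\sum mp_j^2\le\frac\ell\eta\langle\sigma,p\rangle\le\delta^2\|\Delta x\|^2.$$
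So $U_1$ lies within $\delta$ of a union of at most $2^m$ unit balls, each of dimension at most $|J_0|+m/\ell$.

For $U_2$, split $nY=B+B'$ with $B:=(nY-\ell I)_+$. The rank of $B$ is at most $n/\ell$. Its norm is the distance from $nY$ to the set of matrices below $\ell I$. This set contains $nY^*$, so $\|B\|\le\sqrt n\|\Delta y\|$. Let $P$ project onto $V_0^\perp$. Then $PY^*=0$ and, as $B'^2\preceq\ell nY$,
$$\|PB'\|^2\le\ell n\operatorname{Tr}(PY)\le\frac{\ell n}\eta\langle S,Y\rangle\le\tfrac12\delta^2n\|\Delta y\|^2.$$
Each element of $U_2$ is thus within $\delta$ of a sum of two matrices. One has rank at most $n/\ell$ and norm at most $1$. The other is symmetric, is supported on $V_0$ and has norm at most $2$.

By (11), the sets $U_1$ and $U_2$ contain $6\delta$-nets of sizes at most $C^m\delta^{\eta m/2-f_2}$ and $C^m\delta^{\eta m/2-f_1}$, respectively.

*Step 3: the operator detects these directions.* For a fixed unit vector $\xi$, the vector $G\xi$ is distributed as $\hat z_2$, and similarly for $G^T$. The functions $M_{K_i}$ are $1$-Lipschitz. Apply (14), with $(1+6L)\delta$ in place of $\delta$, to each point of the nets. The probability that $\|G\|\le L$ while
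$$M_{K_2}(G\xi)\ge\delta\quad\forall\,\xi\in U_1,\qquad M_{K_1}(G^TW)\ge\delta\quad\forall\,W\in U_2 \tag{15}$$
fails is then at most $C^m\delta^{\eta m/2}$, uniformly in $z$.

The set of such bad pairs $(z,G)$ is semialgebraic, so Theorem 3.3(a) applies. For a sufficiently small constant $\delta$, the factor $\delta^{\eta m/2}$ outweighs all factors $C^m$. Hence, with high probability, every solution vector is $\eta$-regular and satisfies (15).

*Step 4: growth.* For such a solution vector, (6) gives
$$\phi(x,y)=\phi(x^*,y^*)+\langle\sigma,p\rangle-\langle S,Y\rangle+\langle G\Delta x,\Delta y\rangle.$$
Therefore $\operatorname{Gap}(\zeta)=\operatorname{Gap}_1(x)+\operatorname{Gap}_2(y)$, where
$$\operatorname{Gap}_1(x)=\langle\sigma,p\rangle+\max_{y'\in Q_2}\left\{\langle G\Delta x,\Delta y'\rangle-\langle S,Y'\rangle-\|\Delta y'\|^2\right\},$$
$$\operatorname{Gap}_2(y)=\langle S,Y\rangle+\max_{x'\in Q_1}\left\{-\langle G\Delta x',\Delta y\rangle-\langle\sigma,p'\rangle-\|\Delta x'\|^2\right\}.$$
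Both maxima are nonnegative. Both functions are convex and vanish at the solution, so we may assume $\|\Delta x\|,\|\Delta y\|\le1$. Let $0\le\tau\le\eta/2$.

For $\xi\in K_1$, the point $x'=x^*-\tau\xi$ is feasible and has $\langle\sigma,p'\rangle=0$. Hence
$$\operatorname{Gap}_2(y)\ge\tau M_{K_1}(G^T\Delta y)-\tau^2.$$

For $W\in K_2$, put $\omega:=2\tau^2/\eta$. On a vector $a+b$ with $a\in V_+$ and $b\perp V_+$, the quadratic form of $nY^*+\tau\sqrt nW$ is at least
$$\tfrac\eta2\|a\|^2-2\tau\|a\|\|b\|\ge-\omega\|b\|^2.$$
So $y':=(1-\omega)(y^*+\tau W)$ is feasible, and $\|\Delta y'-\tau W\|\le C\tau^2$. The matrix $S$ is supported on $V_+^\perp$, which gives $\langle S,Y'\rangle=\omega\operatorname{Tr}(S)/n\le C\tau^2$. Hence
$$\operatorname{Gap}_1(x)\ge\tau M_{K_2}(G\Delta x)-C\tau^2.$$

Now either $\langle\sigma,p\rangle\ge\delta^3\|\Delta x\|^2$, or (15) applies to the direction of $\Delta x$. In the second case, we take $\tau$ to be a small multiple of $\delta\|\Delta x\|$. In both cases $\operatorname{Gap}_1(x)\ge c\|\Delta x\|^2$. The same argument applies to $\operatorname{Gap}_2$, and $(\mathcal G)$ follows. ∎

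### 3.4 Above the threshold

Above the threshold, a method must find the kernel of an almost square Gaussian matrix. The columns of that matrix are selected by the solution. We control this selection with a preliminary run at low accuracy.

**Proof of Theorem 3.2:** For a set $J$ of $N$ indices, let $H_J:\mathbb R^J\to E_2$ have the columns $P_2A_j$, $j\in J$. It is a standard Gaussian matrix of size $(N-1)\times N$. Almost surely, any $N-1$ such columns are linearly independent. On $\mathcal E$, we have $\|H_J\|\le C\sqrt N$ for all $J$.

By Theorem 3.3 and Lemma 3.5(b), with high probability every minimizer has at most $N$ positive entries and satisfies $P_2\mathcal A(p)=0$. Its support $J^*$ then has exactly $N$ elements, and it spans $\ker H_{J^*}$. Applying this to the midpoint of two minimizers proves uniqueness.

Let $\epsilon_1,\epsilon_2$ be small, with $T_1:=T(\epsilon_1)$ and $T_2:=T(\epsilon_2)$ finite. We shall prove that
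$$\ln(1/\epsilon_2)\le C\left(1+T_1+\ln(1+T_2)+\epsilon_1^{1/4}T_2\right). \tag{16}$$
This implies the theorem. Indeed, if $T(\epsilon)=O(\ln^a(1/\epsilon))$, then (16) fails for $\ln(1/\epsilon_1)=\ell$ and $\ln(1/\epsilon_2)=\ell^{a+1}$ once $\ell$ is large.

Keep $\epsilon_1,\epsilon_2$ fixed and let $n\to\infty$. Run the two methods in turn, with outputs $p^{(1)}$ and $p^{(2)}$. Both succeed with probability at least $1/3$. After fixing their random seeds suitably, we may assume that they are deterministic. Add a last round whose query is $p^{(2)}$.

*Step 1: the first run almost determines the support.* Let $J_1$ index the $N$ largest entries of $p^{(1)}$. Match each $j\in J^*\setminus J_1$ with a different $j'\in J_1\setminus J^*$. Then
$$p_j^*\le|p_j^*-p_j^{(1)}|+|p_{j'}^{(1)}-p_{j'}^*|.$$
On success, this gives $m\sum_{j\in J^*\setminus J_1}(p_j^*)^2\le4\epsilon_1^2$. By (12), $|J^*\setminus J_1|\le\kappa m$ with $\kappa:=C\epsilon_1^{2/3}$, outside an event of vanishing probability.

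Call a set $J$ of size $N$ a *candidate* if $|J\setminus J_1|\le\kappa m$. With $\delta:=\epsilon_1^{1/4}$ and $\epsilon_1$ small, there are at most $(e/\kappa)^{2\kappa m}\le e^{\delta^2N/6}$ candidates.

*Step 2: triangular form.* Fix $J$, write $H:=H_J$, and condition on all data independent of $H$. A round can then be answered by one product with $H$ and one with $H^T$. We build increasing subspaces $V_i\subset\mathbb R^J$ and $U_i\subset E_2$, of dimensions $i$ and $2i$, on which $H$ and $H^T$ have been revealed. Round $i$ proceeds as follows.

1. Extend $V_{i-1}$ by a unit vector $v_i\perp V_{i-1}$ so that $V_i$ contains the query to $H$. Reveal $Hv_i$, and let $g_i$ be its component orthogonal to $U_{i-1}$.
2. Put $q_i:=g_i/\|g_i\|$. Reveal $H^Tq_i$, and let $h_i$ be its component orthogonal to $V_i$.
3. Extend $U_{i-1}$ by $q_i$ and one more vector so that $U_i$ contains the query to $H^T$. Reveal $H^T$ on $U_i$.

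After each revelation, the compression of $H$ to the orthogonal complements of the revealed subspaces is still standard Gaussian. Given the past, $g_i$ is therefore standard Gaussian in $U_{i-1}^\perp$, and $h_i$ is standard Gaussian in $V_i^\perp$.

As $HV_i\subset U_i$, the matrix $\Gamma:=(\langle q_i,Hv_j\rangle)_{i,j}$ is upper triangular. Its diagonal entries are $\|g_i\|$, and its strictly upper part is $(\langle h_i,v_j\rangle)_{i,j}$. We split it into blocks after the first $T_1$ indices.

*Step 3: bounding the inverse.* Choose $c$ so small that $\mathbb P(\|g_i\|\le c\sqrt N)\le4^{-m}$. With probability tending to one, all diagonal entries then exceed $c\sqrt N$, for all $J$ at once. Since $\|\Gamma\|\le C\sqrt N$, a finite Neumann series gives $\sqrt N\|\Gamma_{11}^{-1}\|\le C^{T_1+1}$.

Conditionally on the first $T_1$ rounds, with probability at least $1-e^{-\delta^2N/3}$,
$$\min_{i>T_1}\|g_i\|\ge(1-\delta)\sqrt N,\qquad\|(h_i)_{i>T_1}\|_{\rm op}\le(1+2\delta)\sqrt N. \tag{17}$$
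Both bounds follow from Gaussian concentration. For the second, complete each $h_i$ by an independent standard Gaussian vector of $V_i$. This produces a standard Gaussian matrix with a bounded number of columns. The squared Frobenius norm of the added part is chi-square with a bounded number of degrees of freedom.

Whether $J$ is a candidate is decided by the first $T_1$ rounds. Summing over $J$, the probability that some candidate violates (17) is at most $e^{-\delta^2N/6}$. Under (17), the Neumann series gives $\sqrt N\|\Gamma_{22}^{-1}\|\le C(1+T_2)e^{4\delta T_2}$. Block inversion then yields
$$\sqrt N\|\Gamma^{-1}\|\le C^{T_1+1}(1+T_2)e^{4\delta T_2}. \tag{18}$$

With positive probability, both methods succeed and (18) holds for $J=J^*$. The restriction $v$ of $p^{(2)}$ to $J^*$ lies in the span of the $v_i$, so $\|v\|\le\|\Gamma^{-1}\|\,\|Hv\|$. On the other hand, $\|v\|\ge1/(2\sqrt m)$ and $\|Hv\|\le C\sqrt N\epsilon_2/\sqrt m$. Together with (18), this proves (16). ∎

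## A Proof of Theorem 3.3

**Lemma A.1.** *There are a constant $R$ and a high-probability event $\mathcal E_0$ on which $\|G\|,\|b_1\|,\|b_2\|\le L$ and every solution vector has norm at most $R$.*

**Proof:** The three norm bounds are standard, as is $\|b_2\|_{\rm op}\le C/\sqrt n$. The value of (1) is thus at most $\max_y\phi(0,y)\le C$.

We use the matrix deviation inequality [Ver18, Theorem 11.1.5]. If $A$ is a standard Gaussian matrix and $f$ is sublinear with $f\le b\|\cdot\|$, then
$$\mathbb E\sup_{\xi\in U}|f(A\xi)-\mathbb Ef(A\xi)|\le Cb\,\mathbb E\sup_{\xi\in U}|\langle g,\xi\rangle|,$$
where $g$ is a standard Gaussian vector.

Let $B_i$ be the intersection of $Q_i$ with the unit ball. Testing with $P_1\operatorname{sign}(b_1)/(2\sqrt m)$ and with $b_2/(\sqrt n\|b_2\|_{\rm op})$ shows that $\mathbb EM_{B_i}(b_i)\ge c_1$ for some constant $c_1>0$.

Elements of $Q_1$ have $1$-norm at most $2\sqrt m$, and elements of $Q_2$ have trace norm at most $2\sqrt n$. For $r\ge1$, the expected supremum of $|\langle b_i,\xi\rangle|$ over unit vectors $\xi\in Q_i/r$ is therefore at most $C/\sqrt r$. For $i=2$, this uses the operator norm. For $i=1$, truncate the Gaussian coordinates at $\sqrt{r/m}$; the remainder has expected squared norm at most $3/r$.

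Take $r$ to be a large constant. By the deviation inequality and Gaussian concentration, with high probability
$$\langle b_1,\xi\rangle+M_{B_2}(G\xi)\ge c_1/2\quad\text{for all unit vectors }\xi\in Q_1/r.$$
Hence $\max_y\phi(x,y)\ge c_1\|x\|/2-L$ for all $x\in Q_1$ with $\|x\|\ge r$. Every minimizer thus has $\|x^*\|\le C$, and the value is at least $\phi(x^*,0)\ge-C$.

Symmetrically, $\min_x\phi(x,y)\le L-c_1\|y\|/2$ whenever $\|y\|\ge r$, so $\|y^*\|\le C$. Finally, (6) bounds $u$ and $w$. ∎

**Proof of part (a):** Equations (6) say that $(b_1,b_2)=\Psi(z)$, where
$$\Psi(z):=(-u-G^Ty,\;w-Gx).$$
This map is $(1+\|G\|)$-Lipschitz. Let $\mathcal J:=|\det D\Psi|$, and let $\varphi$ be the density of $\hat z$, which is also that of $(b_1,b_2)$. For fixed $G$, the area formula [Fed69, 3.2.5] expresses the expected number of solution vectors in a set as the integral of $\varphi(\Psi(z))\mathcal J$ over that set. Thus
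$$\mathbb P\big((z,G)\in\mathcal B\text{ for some solution vector }z\big)\le\int_E\mathbb E\big[\mathbf 1_{\mathcal B}(z,G)\,\varphi(\Psi(z))\,\mathcal J\big]\,dz. \tag{19}$$
If $\|z\|\le R$ and $\|G\|\le L$, then $\mathcal J\le C^m$ and $\varphi(\Psi(z))\le\varphi(0)\le C^m\varphi(z)$. This proves (a) for $\mathcal E_0$, and hence for any smaller event. ∎

**Lemma A.2.** *With high probability, every solution vector satisfies $\|y\|\ge c$ and $cm\le k\le N-1$.*

**Proof:** Work on $\mathcal E_0$. By Cauchy–Schwarz, $k+1\ge m/(1+\|x\|^2)\ge cm$.

Suppose that $\|y\|\le\delta\le1/4$. Each zero eigenvalue of $Y$ contributes $1/n$ to $\|y\|^2$. So $S$ has rank at most $n/16$, which implies $\|S\|/\sqrt n\le2\|w\|\le2R$. Thus $z_2=y+w$ lies in a fixed union of $(C/\delta)^{3n^2/16}$ balls of radius $2\delta$. Each of them contains $\hat z_2$ with probability at most $(C\delta)^{N-1}$. For a small constant $\delta$, part (a) excludes this event with high probability.

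Almost everywhere, the derivatives $\Theta_i:=D\Pi_i(z_i)$ exist, are symmetric and have spectrum in $[0,1]$. As $Q_1$ is a polytope, $\Theta_1$ is almost everywhere the projector onto the $k$-dimensional direction space of the face of $x$. We have
$$\mathcal J=\left|\det\begin{pmatrix}I-\Theta_1&G^T\Theta_2\\-G\Theta_1&I-\Theta_2\end{pmatrix}\right|.$$
Let $\theta_i$ be the eigenvalues of $\Theta_2$. Expanding multilinearly in the columns, in eigenbases of $\Theta_1$ and $\Theta_2$, gives
$$\mathcal J=\sum_{|J|=k}\pi(J)\det(G_J)^2,\qquad\pi(J):=\prod_{i\in J}\theta_i\prod_{i\notin J}(1-\theta_i). \tag{20}$$
Here $G_J$ is the compression of $G$ from the range of $\Theta_1$ to the span of the eigenvectors indexed by $J$. The sum is empty if $k>N-1$, so by (19) this case has probability zero. ∎

We let $\mathcal E$ be the intersection of the events of Lemmas A.1 and A.2.

**Proof of part (b):** Fix $z$ with $\|z\|\le R$, $\|y\|\ge c$ and $k\ge cm$, at which (20) holds.

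*Step 1: the parameters.* Define $\alpha,\beta,\rho_1,\rho_2$ by requiring (7) and (8) exactly. This determines $\rho_1$ and $\rho_2$, gives $\beta=k/(m\alpha)$, and leaves the equation
$$\alpha\rho_1^2=\langle w,y\rangle+\frac{k\|y\|^2}{m\alpha}.$$
Since $0\le\langle w,y\rangle\le C$, it has a unique positive root, and all four parameters lie in $[c,C]$.

*Step 2: the Gaussian factor.* The vector $(-(b_1+G^Ty),\,b_2+Gx)$ is centered Gaussian with covariance $\Sigma/m$, where
$$\Sigma=\begin{pmatrix}\rho_2^2I&-xy^T\\-yx^T&\rho_1^2I\end{pmatrix}\succeq I,\qquad\det\Sigma\ge c\,\rho_2^{2(m-1)}\rho_1^{2(N-1)}.$$
Let $d(z)$ be its density at $a:=(u,w)$. Then $\mathbb E[\varphi(\Psi(z))\mathcal J]=d(z)\,\mathbb E[\mathcal J\mid(6)]$.

Put $v:=(h/\rho_2,g/\rho_1)$ and $B:=\langle x,h\rangle/\rho_2$. Using $\langle y,g\rangle/\rho_1=\alpha$, we find
$$\langle a,v\rangle=\|h\|^2+\|g\|^2-\alpha B-\alpha\beta,\qquad\langle v,\Sigma v\rangle=\|h\|^2+\|g\|^2-2\alpha B.$$
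Hence
$$\langle a,\Sigma^{-1}a\rangle\ge2\langle a,v\rangle-\langle v,\Sigma v\rangle=\|h\|^2+\|g\|^2-2k/m,$$
and therefore
$$d(z)\le Ce^k\rho_2^{-(m-1)}\rho_1^{-(N-1)}\varphi(h,g). \tag{21}$$

*Step 3: the determinant.* Fix $J$ in (20). In the domain and the target of $G_J$, choose orthonormal bases whose last $k-1$ vectors are orthogonal to $x$ and to $y$, respectively. In these bases,
$$G_J=\begin{pmatrix}\omega&r^T\\r'&H\end{pmatrix}.$$
The block $H$ has independent $\mathcal N(0,1/m)$ entries and is independent of $(\omega,r,r',Gx,G^Ty,b_1,b_2)$. Both properties survive conditioning on (6). Expanding the determinant and averaging over $H$, we get
$$\mathbb E_H\det(G_J)^2=\omega^2\frac{(k-1)!}{m^{k-1}}+\|r\|^2\|r'\|^2\frac{(k-2)!}{m^{k-2}}\le C(1+\|G\|^4)\frac{k!}{m^k}.$$

Given (6), the mean of $G$ has Frobenius norm at most $\langle a,\Sigma^{-1}a\rangle^{1/2}\le C$. Its covariance is dominated by the unconditional one. Hence $\mathbb E[\|G\|^4\mid(6)]\le C$. Moreover,
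$$\det(I-\Theta_2+\beta\Theta_2)=\sum_J\pi(J)\beta^{|J|}\ge\beta^k\sum_{|J|=k}\pi(J).$$
Since $m\beta=k/\alpha$, we conclude that
$$\mathbb E[\mathcal J\mid(6)]\le C\,\frac{k!}{k^k}\,\alpha^k\det(I-\Theta_2+\beta\Theta_2). \tag{22}$$

*Step 4: change of variables.* For a *fixed* parameter vector $\vartheta=(\alpha,\beta,\rho_1,\rho_2)$, the map $z\mapsto(h,g)$ in (7) is Lipschitz. It is injective, because $x=\Pi_1(\rho_2h/\alpha)$ and $y=\Pi_2(\rho_1g/\beta)$. It pulls the density $\varphi$ back to
$$q_\vartheta(z):=\varphi(h,g)\,\rho_2^{-(m-1)}\rho_1^{-(N-1)}\alpha^k\det(I-\Theta_2+\beta\Theta_2).$$
Multiply (21) by (22) and use $e^kk!\le e\sqrt k\,k^k$. For the parameters of Step 1, this gives
$$\mathbb E[\varphi(\Psi(z))\mathcal J]\le C\sqrt m\,q_\vartheta(z).$$

For $\|z\|\le R$, the function $\vartheta\mapsto\ln q_\vartheta(z)$ is $Cm$-Lipschitz on $[c,C]^4$. We may therefore round the parameters to a grid of mesh $1/m$, which has at most $Cm^4$ points. This changes the last bound by a constant factor and the relations (8) by at most $C/m$.

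By (19), the probability that $\mathcal E$ holds and some solution vector has its rounded pair $(h,g)$ outside $\mathcal T$ is at most
$$C\sqrt m\sum_{\vartheta\text{ in the grid}}\int_E\mathbf 1\{(h,g)\notin\mathcal T\}\,q_\vartheta(z)\,dz\le Cm^5\,\mathbb P(\hat z\notin\mathcal T).\qquad∎$$
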